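# Optimal Size of Deep ReLU Networks for GMMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many nodes a ReLU network with a fixed number $L\ge2$ of hidden layers needs to approximate the discriminant function of a Gaussian mixture model (GMM) in $\mathbb R^n$. The answer is $n^{1+1/(2L-2)}$ in the relative-error sense of Jalali, Nuzman and Saniee, and $n^{1+1/(4L-4)}$ in $L^1$. The bounds hold for every well-conditioned mixture with a fixed number of components, at constant accuracy and with unrestricted weights. Each additional layer thus saves a power of $n$. We show that this remains true if the network only has to be accurate on one percent of the data.

## 1. Introduction

A GMM discriminant function is evaluated in two stages: one computes quadratic forms, and then exponentiates them. Jalali, Nuzman and Saniee (2019) turned these stages into two hidden layers with $O(n)$ nodes in total. Their construction uses the curvature of a smooth activation function. For the ReLU, which has no curvature, they sketch a version with $O(n^2)$ nodes.

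We ask whether a GMM has any use for a *third* hidden layer of ReLUs, or for any layer after that. One possibility is that the benefit of depth ends once each stage has its own layer. The other is that it never ends. We prove that the second is the case, and we find the optimal trade-off. In the sense of approximation used by Jalali et al., two, three and four hidden layers need about $n^{3/2}$, $n^{5/4}$ and $n^{7/6}$ nodes.

### 1.1 Background

Depth helps a ReLU network to square a number (Yarotsky, 2017), and this gives our upper bounds. The usual lower bounds count linear pieces along a line. They give nothing superlinear here, because $O(n)$ pieces suffice along any line.

There is a further difficulty. A Gaussian density has the same level sets as its logarithm, yet at every fixed depth the logarithm turns out to be polynomially cheaper. A tight lower bound has to show that exponentiation uses up an entire layer, however the network is organized. Our argument has the following parts:

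- A construction that spends $L-1$ layers on squaring and one on the exponential.
- A maximum principle for one ReLU layer: with $M$ nodes, a function bounded by 1 on a planar annulus is $O(M^6)$ on most of the enclosed disc.
- A random restriction that makes the first $L-1$ layers affine and keeps the input Gaussian in $\Omega(n)$ dimensions.

These give the following node counts, up to constant factors.

| Accuracy required | Necessary | Sufficient |
|---|---|---|
| Relative error $\delta$ on a likely superlevel set | $n^{1+\frac1{2L-2}}/\log n$ | $n^{1+\frac1{2L-2}}\log n$ |
| $L^1$ error $\delta$ | $n^{1+\frac1{4L-4}}/\log n$ | $n^{1+\frac1{4L-4}}\log n$ |
| Relative error $\delta$ with probability $1-q$ | $n^{1+\frac1{4L-2}}/\log n$ | $n^{1+\frac1{4L-4}}\log n$ |

### 1.2 Notations

The Euclidean norm is $|x|$, and $\gamma_m$ is the standard Gaussian measure on $\mathbb R^m$ or its density. The parameters $L\ge2$, $J\ge1$, $0<\omega_-\le\omega_+$ and $\delta,q\in(0,1)$ are fixed, and $n$ is sufficiently large in terms of them. Positive constants $c,C$ may depend on these parameters and may change from line to line. We write $\ell=L-1$.

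### 1.3 $L$-layer ReLU networks

A network with $L$ hidden layers is a composition of $L+1$ affine maps, with the function $\max(\cdot,0)$ applied coordinatewise between consecutive maps. Its output is a scalar. Its *size* is the total number of hidden nodes. Weights and biases are arbitrary real numbers.

A *shallow function of size $M$* is an affine function plus a linear combination of at most $M$ ReLUs of affine functions.

### 1.4 GMMs and their discriminant functions

The discriminant function of a class is its density times its prior probability. The prior only rescales the output, so we omit it and study

$$
d(x)=\sum_{j=1}^J\beta_j e^{-|y_j|^2/2},\qquad y_j=\Sigma_j^{-1/2}(x-\mu_j),\qquad \beta_j=w_j\det(2\pi\Sigma_j)^{-1/2}.
$$

We assume $\omega_-I\preceq\Sigma_j\preceq\omega_+I$. The means $\mu_j$ and the mixing probabilities $w_j$ are arbitrary. Throughout, $X$ is a random vector with density $d$.

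## 2. Connections among three notions of approximation

**Definition 1** (Jalali et al., 2019). A function $f$ is a *$(\delta,q)$-approximation* of $d$ if there is $t>0$ with $\mathrm P[d(X)\ge t]\ge1-q$ such that $|f-d|\le\delta d$ wherever $d\ge t$, and $0\le f\le(1+\delta)t$ elsewhere.

This demands accuracy near the modes, where samples almost never fall. The next two notions depend only on performance under the data distribution.

**Definition 2.** A function $f$ is a *$\delta$-approximation in $L^1$* if

$$\int|f-d|\,dx=\mathrm E\left|\frac{f(X)}{d(X)}-1\right|\le\delta .$$

**Definition 3.** A function $f$ is a *$(\delta,q)$-approximation in probability* if $\mathrm P[\,|f(X)-d(X)|>\delta d(X)\,]\le q$.

The $L^1$ errors of the discriminant functions control the excess risk of the resulting classifier (Devroye, Györfi and Lugosi, 1996, Chapter 2). Definition 3 is the weakest notion. It follows directly from Definition 1, and by Markov's inequality it follows from Definition 2 with accuracy $\delta q$.

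## 3. Sufficiency of $L-1$ layers for squaring and one for the exponential

**Theorem 1.** *There are networks with $L$ hidden layers that give*

*(a) a $(\delta,q)$-approximation of $d$, with size at most $Cn^{1+1/(2L-2)}\log n$;*

*(b) a $\delta$-approximation of $d$ in $L^1$, with size at most $Cn^{1+1/(4L-4)}\log n$.*

The building block is the sawtooth construction of Yarotsky (2017), applied on dyadic intervals.

**Lemma 1.** *Let $0<\kappa\le1/2$ and $T\ge2$. There are $T'\ge T$ and a network $s:\mathbb R\to\mathbb R$ with $\ell$ hidden layers and size $O(\ell\kappa^{-1/(2\ell)}\log T)$ such that*

$$|s(y)-y^2|\le\kappa(1+y^2)\quad\text{for }|y|\le T',\qquad s(y)=T'^2\quad\text{for }|y|\ge T'.$$

Lemma 1 and Theorem 1 are proved in Appendices A and B. For each Gaussian component, we sum $n$ copies of $s$ and exponentiate with $O(n)$ further nodes. In part (a), the $n$ errors may all have the same sign, so we take $\kappa\asymp1/n$. In part (b), they are independent, and $\kappa\asymp1/\sqrt n$ is enough.

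**Remark 1.** To approximate the *logarithm* of a Gaussian density to constant additive accuracy, all $L$ layers can be spent on squaring. Size $O(n^{1+1/(2L)}\log n)$ then suffices on a likely superlevel set. Size $O(n^{1+1/(4L)}\log n)$ suffices in probability, by Chebyshev's inequality after subtracting the mean error.

## 4. Necessity: the last layer cannot share the work

The converse bounds the size of the first $L-1$ layers alone. The last layer enters only through the logarithm of its width.

**Theorem 2.** *Let $N,M\ge n$. Let $f$ have $L$ hidden layers, with at most $N$ nodes in the first $L-1$ layers together and at most $M$ nodes in the last.*

*(a) If $f$ is a $(\delta,q)$-approximation of $d$, then $N\ge c\,n^{1+1/(2L-2)}/\log M$.*

*(b) If $f$ is a $\delta$-approximation of $d$ in $L^1$, then $N\ge c\,n^{1+1/(4L-4)}/\log M$.*

For a network of size $S\le n^2$, take $N=\max(S,n)$ and $M=n^2$. This shows that both parts of Theorem 1 are optimal within a factor $O(\log^2n)$.

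The proof uses two lemmas. The first limits how sharply a shallow function can peak.

**Lemma 2 (maximum principle).** *There are absolute constants $c_0\in(0,1/2]$ and $C_0$ with the following property. Let $g$ be a shallow function of size $M\ge1$ on $\mathbb R^2$, and let $0<\epsilon\le1$. Suppose that $|g|\le1$ on the annulus $1\le|x|\le3$, outside a set of area at most $c_0\epsilon/M^4$. Then $|g|\le C_0M^6/\epsilon$ on the unit disc, outside a set of area at most $\epsilon$.*

The second finds a slice of the input space on which the network is essentially shallow and the mixture is radial.

**Lemma 3 (reduction to one layer).** *Let $f$ have the architecture in Theorem 2. Let $F\ge0$ be measurable with $\mathrm EF(X)\le\alpha$, where $0<\alpha<1$, and let $0<\eta\le1/2$. There are an integer $m\ge cn$, an affine map $\Phi:\mathbb R^m\to\mathbb R^n$ and a convex set $K\subseteq\mathbb R^m$ such that:*

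1. *$\gamma_m(K)\ge1-\eta$, and $f\circ\Phi$ agrees on $K$ with a shallow function $g$ of size $M$.*
2. *$\int F\circ\Phi\,d\gamma_m\le(1+\alpha)/2$.*
3. *$d(\Phi(z))=D(|z|^2)$, where $0<D(r+\Delta)\le e^{-\lambda\Delta}D(r)$ for all $r,\Delta\ge0$, and*

$$\lambda=c\left(\frac{n}{N\sqrt{\log(N/\eta)}}\right)^{2\ell}.\tag{1}$$

*The constants may depend on $\alpha$, but not on $\eta$.*

The lemmas are proved in Appendices C and D.

**Proof of Theorem 2.** We may assume $N\le n^2$. We will always take $\eta\ge c/M^4$, so (1) gives

$$\lambda\ge c\,(n/N)^{2\ell}(\log M)^{-\ell}.\tag{2}$$

*Part (a).* Apply Lemma 3 with $F=\mathbf 1\{d<t\}$, $\alpha=q$ and $\eta=1/10$. By property 2, $D(|z|^2)\ge t$ on a set of Gaussian measure at least $(1-q)/2$. The function $D$ is decreasing, and $\gamma_m\{|z|^2<m/4\}\to0$. Hence $D(m/4)\ge t$, and $f\circ\Phi$ has relative error at most $\delta$ throughout the ball of radius $\sqrt m/2$.

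Let $Z_1,Z_2\sim\gamma_m$ be independent. All four points $\pm Z_1,\pm Z_2$ lie in $K$ with probability at least $0.6$. With probability tending to one, $|Z_i|^2=(1+o(1))m$ and $\langle Z_1,Z_2\rangle=o(m)$. The rhombus with these four vertices then has inradius $(1+o(1))\sqrt{m/2}$. By convexity, $K$ contains a planar disc centered at the origin with radius $3R$, where $R=\sqrt m/6$.

On the annulus $R\le|z|\le3R$ in this disc, $|g|\le2D(R^2)$. On its part $|z|\le R/2$,

$$g\ge(1-\delta)D(R^2/4)\ge(1-\delta)e^{3\lambda R^2/4}D(R^2).$$

Rescale by $R$ and apply Lemma 2 with $\epsilon=1/2$. Since $1/2<\pi/4$, its conclusion holds at some point of the inner disc. Thus $e^{3\lambda R^2/4}\le CM^6$, and so

$$\lambda n\le C\log M.\tag{3}$$

*Part (b).* The network is now unconstrained on any one disc. We use a random disc that lies in the shell where the Gaussian mass is concentrated.

Apply Lemma 3 with $F=|f/d-1|$, $\alpha=\delta$ and $\eta=c_1/M^4$. The constant $c_1$ is chosen below, and the constants preceding that choice do not depend on it. Define

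$$G=\{F\circ\Phi\le(3+\delta)/4\},\qquad B=K^c\cup\{F\circ\Phi>1/\eta\}.$$

Markov's inequality gives $\gamma_m(G)\ge p:=(1-\delta)/(3+\delta)$ and $\gamma_m(B)\le2\eta$.

Fix a constant $\Lambda>9$ so large that the shell $H=\{\,||z|^2-m|\le(\Lambda-9)\sqrt m\,\}$ has measure at least $1-p/2$. Let $W$ have a rotation-invariant law, with $|W|^2$ uniform on $[m-\Lambda\sqrt m,\ m+\Lambda\sqrt m]$. Let $e_1,e_2$ be a uniformly random orthonormal pair in $W^\perp$. For $u\in\mathbb R^2$ with $|u|\le3$, put

$$W_u=W+m^{1/4}(u_1e_1+u_2e_2),\qquad\text{so that}\quad|W_u|^2=|W|^2+\sqrt m\,|u|^2.$$

Each $W_u$ has a rotation-invariant law. Within distance $(\Lambda+9)\sqrt m$ of $m$, the $\chi_m^2$ density lies between $c/\sqrt m$ and $C/\sqrt m$. Therefore, for every Borel set $A$,

$$c\,\gamma_m(A\cap H)\le\mathrm P[W_u\in A]\le C\gamma_m(A).$$

Let $a_G$ be the area of $\{|u|\le1/2:W_u\in G\}$, and let $a_B$ be the area of $\{|u|\le3:W_u\in B\}$. Then $\mathrm Ea_G\ge3\epsilon$ for a constant $\epsilon>0$, and $\mathrm Ea_B\le C\eta$. Since $a_G\le1$, we have $\mathrm P[a_G\ge2\epsilon]\ge\epsilon$. Hence some realization has

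$$a_G\ge2\epsilon,\qquad a_B\le2C\eta/\epsilon.$$

Fix this realization. We choose $c_1$ so that the last bound is at most $c_0\epsilon/M^4$.

The map $u\mapsto g(W_u)$ is a shallow function of size $M$. Whenever $1\le|u|\le3$ and $W_u\notin B$, its absolute value is at most $(1+1/\eta)D(|W|^2+\sqrt m)$. So Lemma 2 applies after normalization. Because $a_G>\epsilon+a_B$, its conclusion holds at some $|u|\le1/2$ with $W_u\in G\setminus B$. At that point,

$$\tfrac{1-\delta}{4}\,D\bigl(|W|^2+\sqrt m/4\bigr)\le g(W_u)\le CM^{10}\,D\bigl(|W|^2+\sqrt m\bigr).$$

Property 3 gives $e^{3\lambda\sqrt m/4}\le CM^{10}$, and so

$$\lambda\sqrt n\le C\log M.\tag{4}$$

Finally, combine (2) with (3) or (4), take $2\ell$-th roots, and use $\ell+1\le2\ell$. $\blacksquare$

**Remark 2.** To lower either exponent by $a>0$ in the first $L-1$ layers, while keeping $N\ge n$, the last layer must have $\exp(\Omega(n^a))$ nodes. In particular, this is the price of keeping the $O(n)$-node first layer of Jalali et al. when its nodes are ReLUs.

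## 5. Every layer helps even when most inputs are ignored

Definition 3 allows arbitrary errors on a fraction $q$ of the data, and $q$ may be $0.99$. This is a larger exceptional set than Lemma 2 tolerates. A different treatment of the last layer still separates all depths.

**Theorem 3.** *A network with $L$ hidden layers that is a $(\delta,q)$-approximation of $d$ in probability has size at least $c\,n^{1+1/(4L-2)}/\log n$.*

The proof is in Appendix E. By Theorem 1(b), $L+1$ hidden layers achieve the same accuracy with $O(n^{1+1/(4L)}\log n)$ nodes. Thus, under each of the three definitions, every additional layer saves a power of $n$. By Remark 1, a Gaussian density is polynomially more expensive than its logarithm at each fixed depth, even in probability.

We have not determined the exact exponent under Definition 3. It lies between $1+1/(4L-2)$ and $1+1/(4L-4)$.

## 6. Related work

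The closest work is that of Jalali et al. (2019), whose lower bound concerns one hidden layer. Zhou and Huo (2023) approximate GMM discriminant functions in absolute error by ReLU networks of growing depth, and derive rates for the excess risk. We know of no earlier superlinear lower bound for these functions with two or more hidden layers.

Eldan and Shamir (2016) separate one hidden layer from two. Such separations are now known under Gaussian and product distributions (Bortolotto, Ganacim and Oliveira, 2026; arXiv:2612.41251). Telgarsky (2016), Yarotsky (2017) and Safran and Shamir (2017) treat greater depths by counting pieces along a line.

Safran (2026a) proves superlinear width bounds at every fixed depth for *exact* computation of the maximum. Safran (2026b) separates all adjacent depths exponentially, with targets designed for each depth and distributions supported exponentially far from the origin. Our gaps are polynomial. However, a single target, such as the standard Gaussian density under its own distribution, separates all depths at constant accuracy. Under Definitions 1 and 2 the exponents are also exact.

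Several of our tools have precedents:

- Lemma 2 is a quantitative, local form of the principle that one hidden layer cannot localize (Chui, Li and Mhaskar, 1994). Cancellation between nearby ReLUs, and the recovery of affine coefficients from translated lines, also appear in arXiv:2612.41251.
- Removing layers by random restrictions is standard for threshold circuits (Impagliazzo, Paturi and Saks, 1997). Gaussian restrictions are used for polynomial threshold functions by Kelley and Meka (2022).
- Safran, Reichman and Valiant (2024) collapse a first ReLU layer by passing to a region on which it is affine.

## 7. Remarks and conclusion

The lower bounds hold unchanged if every layer and the output can read the input and all earlier layers. Indeed, once the first $L-1$ layers are affine, such connections contribute only affine terms. The bounds also hold for any fixed continuous piecewise linear activation with finitely many pieces, since it is a combination of a bounded number of ReLUs.

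Our results concern the values of the discriminant functions. A classifier needs only their order, which may be cheaper to compute. For the values, the two-stage design is optimal up to logarithmic factors under Definitions 1 and 2: one layer goes to the exponential, and all the others go to the quadratic forms.

## Appendices

### A. Proof of Lemma 1

Let $b=\lceil\kappa^{-1/(2\ell)}\rceil$ and $Q(u)=u(1-u)$. On $[0,1]$, let $P$ be the linear interpolant of $Q$ at the multiples of $1/b$, and let $V(u)=\operatorname{dist}(bu,\mathbb Z)$. Then $Q=P+b^{-2}Q\circ V$. Iterating this identity shows that

$$\psi(u)=u-\sum_{i=0}^{\ell-1}b^{-2i}P(V^{\circ i}(u))$$

satisfies $|\psi(u)-u^2|\le b^{-2\ell}/4\le\kappa/4$. Moreover, $\psi(0)=0$ and $\psi(1)=1$.

Put $t_j=2^j-1$, and let $T'=t_k$ be the first of these numbers that is at least $T$. Let $u_j(y)$ be $(|y|-t_j)/2^j$ clipped to $[0,1]$. Then

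$$\min(y^2,T'^2)=\sum_{j=0}^{k-1}\bigl(2^{j+1}t_ju_j+4^ju_j^2\bigr).$$

Define $s$ by replacing each $u_j^2$ with $\psi(u_j)$. At most one $u_j$ lies strictly between 0 and 1, and none does if $|y|\ge T'$. For that index, $2^j\le1+|y|$. The error is therefore at most $\kappa(1+|y|)^2/4\le\kappa(1+y^2)$.

For each $j$, the functions $u_j$, $P(u_j)$ and $V(u_j)$ are continuous and piecewise linear in $y$, with $O(b)$ breakpoints. One layer of $O(b)$ nodes computes them. Each further layer applies $P$ and $V$ once more and carries the running sum, again with $O(b)$ nodes. Since $k=O(\log T)$, the size is $O(\ell b\log T)$. $\blacksquare$

### B. Proof of Theorem 1

Let $\epsilon=\delta/4$. For $y\in\mathbb R^n$, let $g(y)=\sum_is(y_i)$, with $s$ from Lemma 1.

*Part (a).* Set $t=\frac q{2J}(2\pi\omega_+)^{-n/2}e^{-n/q}$. The components with $w_j<q/(2J)$ have total weight at most $q/2$. A sample from any other component $j$ satisfies $|y_j|^2\le2n/q$ with probability at least $1-q/2$, and then $d\ge t$. Hence $\mathrm P[d(X)\ge t]\ge1-q$.

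Since $\sum_j\beta_j\le(2\pi\omega_-)^{-n/2}$, we can choose $T^2=Cn$ so that $e^{-T^2/2}\sum_j\beta_j\le\epsilon t$. Take $\kappa=\epsilon/(n+T^2)$.

With $S=\sum_i\min(y_i^2,T'^2)$, Lemma 1 gives $|g-S|\le\kappa(n+S)$. So $|g-S|\le\epsilon$ if $S\le T^2$, and $g\ge T^2-\epsilon$ otherwise. Since $\min(S,T^2)=\min(|y|^2,T^2)$, it follows that

$$\bigl|\min(g(y),T^2)-\min(|y|^2,T^2)\bigr|\le\epsilon.$$

Let $\varphi$ interpolate $e^{-r/2}$ linearly on $[-\epsilon,T^2]$ with spacing at most $\epsilon$, and let it be constant on either side. One layer of $O(n)$ nodes computes $\varphi$. The network $f=\sum_j\beta_j\varphi(g(y_j))$ satisfies

$$e^{-\epsilon}d\le f\le e^{\epsilon}(d+\epsilon t)$$

everywhere. This gives both conditions of Definition 1, and the size is $O(n^{1+1/(2\ell)}\log n)$.

*Part (b).* By a change of variables and the triangle inequality, it suffices to treat $d=\gamma_n$. Take $T^2=6n$ and $\kappa=c/\sqrt n$. Define

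$$h(y)=(2\pi)^{-1/2}e^{-s(y)/2}\,\mathbf 1\{|y|\le T'\},\qquad z=\int h,\qquad\Pi(y)=\prod_{i=1}^n\frac{h(y_i)}z.$$

Lemma 1 and the inequality $|e^a-1|\le|a|e^{|a|}$ give

$$\|\sqrt h-\sqrt{\gamma_1}\|_2^2\le C\kappa^2+2e^{-T^2/2}.$$

Replacing $h$ by $h/z$ at most doubles this norm. Squared Hellinger distance is subadditive over products. So, for small enough $c$,

$$\|\Pi-\gamma_n\|_1\le2\|\sqrt\Pi-\sqrt{\gamma_n}\|_2\le C\sqrt{n(\kappa^2+e^{-3n})}\le\epsilon.$$

Let $\varphi$ interpolate $e^{-r/2}$ on $[-n,4n]$ with spacing at most $\epsilon$. Let it then fall linearly to zero at $4n+\epsilon$ and vanish afterwards. Put $f=(2\pi)^{-n/2}z^{-n}\varphi\circ g$.

We always have $g\ge-n$. If some $|y_i|>T'$, then $g\ge5n$, and $f=\Pi=0$. If $|y|^2\le2n$, then $g\le4n$. Consequently $|f-\Pi|\le\epsilon\Pi$ when $|y|^2\le2n$, and $|f-\Pi|\le\Pi$ everywhere. Since $\gamma_n\{|y|^2>2n\}\le2/n$, we obtain

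$$\|f-\gamma_n\|_1\le3\epsilon+2/n\le\delta.$$

The size is $O(n^{1+1/(4\ell)}\log n)$. $\blacksquare$

### C. Proof of Lemma 2

All constants in this appendix are absolute. On the disc $|x|\le3$, write

$$g=A+\sum_ia_i|s_i|.$$

Here $A$ and the at most $M$ functions $s_i$ are affine, $|\nabla s_i|=1$, and each line $\{s_i=0\}$ meets the disc. For affine $s$, put $\|s\|=\max_{|x|\le3}|s(x)|$. Individual coefficients $a_i$ cannot be bounded, because nearby lines may cancel. We bound the net effect of each cluster of nearby lines.

*Clusters.* Let $h=\epsilon/(100M^2)$. Join $i$ and $j$ if $\|s_i-s_j\|\le h$ or $\|s_i+s_j\|\le h$, and call the connected components *clusters*. In each cluster $\mathcal C$, choose a representative $s_{\mathcal C}$. Change signs along a spanning tree so that $\|s_i-s_{\mathcal C}\|\le Mh$ for all $i\in\mathcal C$. Put $A_{\mathcal C}=\sum_{i\in\mathcal C}a_is_i$.

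Outside the strips $\{|s_{\mathcal C}|\le Mh\}$, we have

$$g=A+\sum_{\mathcal C}\operatorname{sign}(s_{\mathcal C})\,A_{\mathcal C}.\tag{5}$$

Within the disc, these strips have total area at most $12M^2h<\epsilon$.

*Segments that isolate a cluster.* Fix a cluster whose line $\{s_{\mathcal C}=0\}$ meets the disc $|x|\le2$. Choose a point of norm $5/2$ on that line. Use orthonormal coordinates $(u,v)$ centered there, with $s_{\mathcal C}=u$. The square $|u|,|v|\le1/4$ lies in the annulus. Let $S_v$ be the segment of this square at height $v$.

For $i\in\mathcal C$, the function $s_i$ increases along $S_v$. It vanishes at a point $x_i(v)$ with $|u|\le Mh\le1/100$, and this point depends affinely on $v$. We claim that, for $j\notin\mathcal C$,

$$\xi:=\max_{v=\pm1/4}|s_j(x_i(v))|\ge ch.\tag{6}$$

To see this, write $s_j=as_i+r$, where $r(x)$ is the value of $s_j$ at the orthogonal projection of $x$ onto $\{s_i=0\}$. The two points $x_i(\pm1/4)$ are at least $1/2$ apart. Hence $|\nabla r|\le4\xi$ and $\|r\|\le C\xi$. Since $a^2+|\nabla r|^2=1$, we also have $1-|a|\le4\xi$. Thus one of $\|s_j\pm s_i\|$ is at most $C\xi$. Both exceed $h$, which proves (6).

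By (6), the affine function $v\mapsto s_j(x_i(v))$ has absolute value at most $\zeta$ on a subset of $[-1/4,1/4]$ of length at most $C\zeta/h$. Take $\zeta=c'h/M^2$, with $c'\le1$ so small that the union of these subsets over all pairs $i,j$ has length at most $1/8$.

Choose $c_0$ so that the exceptional set in the hypothesis has area at most $\zeta/32$. It then meets $S_v$ in length more than $\zeta/4$ only for a set of heights of length at most $1/8$. Discard both sets of heights. The remaining heights have measure at least $1/4$.

*Bounding $A_{\mathcal C}$.* Fix a remaining height $v$. Divide the points $x_i(v)$, $i\in\mathcal C$, into maximal runs that are not interrupted by a line from outside $\mathcal C$. Every outside line is at distance more than $\zeta$ from these points. So each run is flanked, on both sides, by an open interval of $S_v$ of length $\zeta$ that meets no line.

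On such an interval $g$ is affine, and $|g|\le1$ at two points at least $\zeta/2$ apart. The affine extension of this piece to all of $S_v$ is therefore bounded by $3/\zeta$. The extension from the right of a run, minus the extension from its left, equals $2\sum_{i\in\text{run}}a_is_i$. Summing over runs gives $|A_{\mathcal C}|\le3M/\zeta$ on $S_v$.

This bound holds at two heights at least $1/5$ apart. Hence $\|A_{\mathcal C}\|\le CM/\zeta$.

*Conclusion.* For every other cluster, $\operatorname{sign}(s_{\mathcal C})$ is constant on the disc $|x|\le2$. By (5), there is an affine function $A'$ with $|g-A'|\le CM^2/\zeta$ on that disc, outside the strips.

The hypothesis now bounds $|A'|$ by $CM^2/\zeta$ on a subset of $\{1\le|x|\le2\}$ of area at least $3\pi-2$. Being affine, $A'$ obeys the same bound on the whole disc, with a larger constant. Therefore $|g|\le CM^2/\zeta\le C_0M^6/\epsilon$ on the unit disc outside the strips. $\blacksquare$

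### D. Proof of Lemma 3

A *patch* of dimension $m$ and scale $\rho$ is the law of $x_0+\rho Z$, where $Z$ is a standard Gaussian vector in an $m$-dimensional linear subspace. The following lemma removes one layer.

**Lemma 4.** *Let $\nu$ be a patch of dimension $m$ and scale $\rho$, and let $s_1,\dots,s_N$ be affine functions, with $N\ge m$. Let $k$ be an integer with $1\le k\le m/2$, and let $0<\epsilon,\eta\le1/2$. Put*

$$u=\sqrt{2\log(N/\eta)},\qquad\theta=\frac{\epsilon k}{Nu}.$$

*There are a random patch $\nu'$ of dimension $m-k$ and scale $\theta\rho$, a random convex set $K$ on which every $\max(s_i,0)$ is affine, and an event $\mathcal S$, such that*

$$\mathrm E\nu'=\nu,\qquad\mathrm P[\mathcal S]\ge1-\epsilon,\qquad\mathrm E[\mathbf 1_{\mathcal S}\,\nu'(K^c)]\le\eta.$$

**Proof.** Choose coordinates in which $\nu=\gamma_m$. Discard the constant functions, and scale the others to have unit gradient. Write $Z=Y+\theta Z'$, where $Y\sim\mathcal N(0,(1-\theta^2)I)$ and $Z'\sim\gamma_m$ are independent. Let

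$$I=\{i:|s_i(Y)|\le\theta u\},\qquad\mathcal S=\{|I|\le k\}.$$

Since $\theta\le1/2$, each $s_i(Y)$ has density at most $1/2$. Thus $\mathrm E|I|\le N\theta u=\epsilon k$, which gives $\mathrm P[\mathcal S]\ge1-\epsilon$.

For each index set $I$ of size at most $k$, fix a subspace $E_I$ of dimension $m-k$ orthogonal to all $\nabla s_i$ with $i\in I$. For larger $I$, set $E_I=E_\emptyset$. Let $\nu'$ be the law of $Z$ given $Y$ and the component of $Z'$ orthogonal to $E_I$. It is a patch with the required dimension and scale, and $\mathrm E\nu'=\nu$.

On $\mathcal S$, every $s_i$ with $i\in I$ is constant on the support of $\nu'$. Let $K$ be the part of this support on which each $s_i$ with $i\notin I$ has the sign of $s_i(Y)$. Off $\mathcal S$, let $K$ be empty. Given $Y$, each sign condition fails at $Z$ with probability at most $e^{-u^2/2}=\eta/N$. A union bound finishes the proof. $\blacksquare$

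**Proof of Lemma 3.** The expectation of $F$ is at most $\alpha$ under some component of the mixture. Change coordinates so that this component is $\gamma_n$. All $J$ inverse covariance matrices are then at least $(\omega_-/\omega_+)I$.

*Making the components spherical.* We use the classical fact that a quadratic form on $\mathbb R^r$ is a multiple of $|x|^2$ on a subspace of dimension $\lfloor r/2\rfloor$. To see it, pair the eigenvector of the $i$-th largest eigenvalue with that of the $i$-th smallest. In each of these planes, choose a unit vector at which the form equals a fixed median eigenvalue. The chosen vectors span the required subspace.

Applying this fact $J$ times gives a subspace of dimension $m_0=\lfloor n/2^J\rfloor$ on which the $j$-th inverse covariance form is $a_j|x|^2$, with $a_j\ge\omega_-/\omega_+$. Conditioning on the orthogonal coordinates writes $\gamma_n$ as a mixture of patches of scale 1 parallel to this subspace.

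*Removing $\ell$ layers.* Put

$$\alpha'=\frac{1+\alpha}2,\qquad\epsilon=\frac{1-\alpha/\alpha'}{4\ell},\qquad k=\left\lfloor\frac{m_0}{2L}\right\rfloor.$$

Apply Lemma 4, with parameters $k$, $\epsilon$ and $\epsilon\eta$, to the inputs of the first-layer nodes. Replace each of these nodes by the affine function that it equals on the resulting convex set. The inputs of the second-layer nodes are now affine, so we can repeat the step.

After $\ell$ steps, we have a random patch of scale

$$\rho\ge c\left(\frac n{N\sqrt{\log(N/\eta)}}\right)^{\ell}.$$

On the intersection $K$ of the $\ell$ convex sets, $f$ agrees with a shallow function of size $M$.

*Making the mixture radial.* Let this patch have center $x_0$ and direction space $E$. For $v\in E$, the logarithm of the $j$-th Gaussian density at $x_0+v$ is a constant plus $\langle b_j,v\rangle-a_j|v|^2/2$, for some $b_j\in E$.

Condition on the coordinates in a $J$-dimensional subspace of $E$ that contains all the $b_j$. This gives a patch $\nu$ of dimension $m=m_0-\ell k-J\ge cn$. In its standard coordinates $z$,

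$$d=\sum_jB_je^{-a_j\rho^2|z|^2/2},$$

with $B_j\ge0$ not all zero. This proves property 3.

*Choosing a realization.* Every step preserves the average of the patches. So $\int F\,d\nu>\alpha'$ has probability at most $\alpha/\alpha'$. The probability that some event $\mathcal S$ fails is at most $\ell\epsilon$.

The expectation of $\nu(K^c)$, restricted to the event that none fails, is at most $\ell\epsilon\eta$. Hence the probability that none fails and $\nu(K^c)>\eta$ is at most $\ell\epsilon$.

These three probabilities sum to less than one. Take a realization that avoids all three events. Let $\Phi$ map the standard coordinates of $\nu$ to the original input space, and express $K$ in those coordinates. $\blacksquare$

### E. Proof of Theorem 3

Let $N=M$ be the larger of $n$ and the size of the network. We may assume $N\le n^2$. Apply Lemma 3 with $F=\mathbf 1\{|f-d|>\delta d\}$, $\alpha=q$ and $\eta=(1-q)/4$. We obtain a shallow function $g$ such that the set

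$$G=\{z:|g(z)-D(|z|^2)|\le\delta D(|z|^2)\}$$

has Gaussian measure at least $p:=(1-q)/4$.

Now remove the last layer too. Apply Lemma 4 to $\gamma_m$ and the nodes of $g$, with $k=\lfloor c_2m/\log n\rfloor$ and with parameters $\epsilon=p/8$ and $\eta=p^2/32$. The new scale satisfies

$$\theta\ge\frac{cn}{N\log^{3/2}n}.\tag{7}$$

In the notation of that proof, let $v$ be the projection of $Y$ onto $E_I$. There are at most $(N+1)^k$ possible subspaces $E_I$, and they were fixed in advance. On each of them, the projection of $Y$ has squared norm below $m/8$ with probability at most $e^{-cm}$. For small enough $c_2$, a union bound gives $|v|^2\ge m/8$ with probability $1-o(1)$.

We also have $\nu'(G)\ge p/2$ with probability at least $p/2$. Except with probability $p/4$, the function $g$ is affine on a set of $\nu'$-measure at least $1-p/4$. Fix a realization with all three properties. There is then an affine function $A$ such that, for $Z\sim\nu'$,

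$$\mathrm P\bigl[\,|A(Z)-D(|Z|^2)|\le\delta D(|Z|^2)\,\bigr]\ge p/4.$$

The variable $A(Z)$ is Gaussian, possibly constant, and not identically zero. Outside an event of probability $p/8$, its absolute value is within a constant factor of $(\mathrm EA(Z)^2)^{1/2}$. So with probability at least $p/8$, $D(|Z|^2)$ is within a constant factor of one fixed number. By property 3 of Lemma 3, $|Z|^2$ then lies in a fixed interval of length $C/\lambda$.

On the other hand, the coordinate of $Z$ along $v$ is $|v|+\theta\xi$, where $\xi$ is standard normal and independent of the other coordinates. On $\xi\ge-|v|/(2\theta)$, the function $\xi\mapsto(|v|+\theta\xi)^2$ has derivative at least $\theta|v|$. Hence $|Z|^2$ lies in any given interval of length $C/\lambda$ with probability at most

$$o(1)+\frac C{\lambda\theta\sqrt m}.$$

It follows that $\lambda\theta\sqrt n\le C$. Substituting (1) and (7) gives

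$$(N/n)^{2L-1}\ge\frac{c\sqrt n}{(\log n)^{L+1/2}}.$$

Since $L+1/2\le2L-1$, we obtain $N\ge cn^{1+1/(4L-2)}/\log n$. For large $n$ this exceeds $n$, so $N$ is the size of the network. $\blacksquare$
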